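# Alternation Makes Primal-Dual Policy Gradients Optimal in Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Constrained Reinforcement Learning* (CRL) is commonly approached by descending on the policy parameters and ascending on the multipliers of a Lagrangian. The C-PG algorithm of Montenegro et al. (2025) adds a ridge term on the multipliers and performs the two updates *alternately*. Under gradient domination and with exact gradients, its last iterate is known to be $\epsilon$-optimal after $\mathcal O(\epsilon^{-2})$ iterations. We ask what the alternation is worth. We prove that, with different constant learning rates and a dual domain of constant radius, the same updates need only $\mathcal O(\epsilon^{-3/2})$ iterations. The *simultaneous* version needs $\Omega(\epsilon^{-2})$ for every constant tuning. We also prove that no zero-respecting first-order primal-dual method improves on the rate $\epsilon^{-3/2}$, with a lower bound that matches our leading term in every problem constant. Thus C-PG is optimal in this class without momentum, extrapolation, or inner loops. The main tool is an energy inequality for alternating updates that holds under nonconvex costs and projections onto arbitrary closed convex sets.

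## 1. Introduction

Many control tasks require an agent to optimize one cost while keeping several others below given thresholds. Constrained Markov Decision Processes (CMDPs, Altman, 1999) model such tasks, and *primal-dual* policy gradient methods are a standard way to solve them (Tessler et al., 2019; Ding et al., 2020). These methods need only the gradient of one weighted sum of the costs, however many constraints there are. Since a single policy is deployed at the end of training, the relevant guarantees concern the *last iterate*.

Montenegro et al. (2024, 2025) obtained such guarantees for general policy parameterizations. Their algorithm, C-PG, subtracts $\frac\omega2\|\lambda\|^2$ from the Lagrangian and alternates a projected descent step with a projected ascent step. With exact gradients, they take a dual learning rate $\omega^{-1}$ and a primal learning rate of order $\omega$. The multipliers then jump to their best response, and the method becomes gradient descent on a quadratic penalty. The number of iterations is proportional to $\omega^{-1}$. Because the ridge biases the solution, $\omega$ must be of order $\epsilon$, which gives $\mathcal O(\epsilon^{-2})$ iterations under standard gradient domination.

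Those authors point out that the dual step of C-PG sees the new policy rather than the old one. This suggests a question that, to our knowledge, has not been raised:

> *Does the order of the two updates affect the complexity of C-PG, and by how much?*

The order turns out to be worth a square root of $\omega^{-1}$. With learning rates of order $\omega^{1/2}$ and $\omega^{-1/2}$, the multipliers no longer track their best response, and the iterates may oscillate. Simultaneous updates amplify this oscillation. Alternating updates do not, so the weak damping supplied by the ridge is enough.

**Original Contribution.** We study the exact-gradient setting and obtain the following results.

- In Section 3.3, we prove an *energy inequality* for projected alternating descent-ascent on a nonconvex regularized Lagrangian.
- In Section 3.4, we deduce last-iterate global convergence of C-PG with $\omega^{-1/2}$ in place of $\omega^{-1}$, for every gradient domination exponent $\psi\in[1,2]$. For $\psi=1$, the complexity is $\mathcal O(\epsilon^{-3/2})$.
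- In Section 4, we show that simultaneous updates need $\Omega(\epsilon^{-2})$ iterations, and that every zero-respecting first-order primal-dual method needs $\Omega(\epsilon^{-3/2})$ queries.

Section 5 compares these results with earlier work. Appendix A contains the one proof omitted from the main text.

## 2. Preliminaries

**Notation.** Vector norms are Euclidean and matrix norms are operator norms. The componentwise positive part of $x$ is $x^+$. For a closed convex set $\mathcal X$, we write $\Pi_{\mathcal X}$ for the projection and $N_{\mathcal X}(x)=\{\nu:\langle\nu,x'-x\rangle\le0\ \ \forall x'\in\mathcal X\}$ for the normal cone. For a vector sequence $p=(p_k)_{k\in\mathbb Z}$ and a real sequence $\kappa$, we set
$$\|p\|^2=\sum_k\|p_k\|^2,\qquad(\Delta p)_k=p_k-p_{k-1},\qquad(\kappa*p)_k=\sum_j\kappa_jp_{k-j}.$$
The letters $C$ and $c$ denote positive universal constants that may change from line to line.

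**Constrained Markov Decision Processes.** A CMDP with $U$ constraints has cost functions $c_0,\dots,c_U$ with values in $[0,1]$ and thresholds $b_1,\dots,b_U$. Policies are indexed by $\theta$ in a closed convex set $\Theta\subseteq\mathbb R^d$, and $J_i(\theta)$ is the expected discounted sum of $c_i$. Our analysis uses only the functions $J_i$. Hence $\theta$ may parameterize a stochastic policy, a hyperpolicy, or a deterministic policy.

**Constrained Optimization Problem.** Let $g(\theta)=(J_i(\theta)-b_i)_{i=1}^U$. We assume that the problem
$$J^*=\inf\{J_0(\theta):\theta\in\Theta,\ g(\theta)\le0\}$$
is feasible. Its Lagrangian is $\mathcal L_0(\theta,\lambda)=J_0(\theta)+\langle\lambda,g(\theta)\rangle$. Given $R>0$, we measure accuracy by
$$\operatorname{Err}_R(\theta)=J_0(\theta)-J^*+R\|g(\theta)^+\|.$$
If $\mathcal L_0$ has a saddle point with multiplier $\lambda^*$, then $J_0(\theta)-J^*\ge-\|\lambda^*\|\|g(\theta)^+\|$. For $R\ge\|\lambda^*\|+1$, the quantity $\operatorname{Err}_R$ therefore bounds both the objective gap and the constraint violation.

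## 3. Last-Iterate Global Convergence with Large Primal Steps

We first recall the algorithm (Section 3.1) and state the assumptions (Section 3.2). We then prove the energy inequality (Section 3.3) and derive the rates (Section 3.4).

### 3.1 The Regularized Lagrangian and C-PG

For $\omega>0$, define
$$\mathcal L_\omega(\theta,\lambda)=\mathcal L_0(\theta,\lambda)-\tfrac\omega2\|\lambda\|^2,\qquad\Lambda=\{\lambda\in\mathbb R^U_{\ge0}:\|\lambda\|\le R\}.$$
Let $H_\omega(\theta)=\max_{\lambda\in\Lambda}\mathcal L_\omega(\theta,\lambda)$ and $H^*_\omega=\inf_\Theta H_\omega$. From any $(\theta_0,\lambda_0)\in\Theta\times\Lambda$, C-PG with learning rates $\zeta,\eta>0$ performs:

$$\begin{aligned}
\textbf{Primal Update:}\quad&\theta_{k+1}=\Pi_\Theta(\theta_k+\zeta u_k),&&u_k=-\nabla_\theta\mathcal L_\omega(\theta_k,\lambda_k),\\
\textbf{Dual Update:}\quad&\lambda_{k+1}=\Pi_\Lambda(\lambda_k+\eta v_k),&&v_k=g(\theta_{k+1})-\omega\lambda_k.
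\end{aligned}$$

Montenegro et al. (2025) take $R$ of order $\omega^{-1}$. We keep $R$ independent of $\omega$, a common choice in primal-dual CRL (Ding et al., 2020). We study their potential function, with weight one on the dual gap:
$$\mathcal P_k=\big(H_\omega(\theta_k)-H_\omega^*\big)+\big(H_\omega(\theta_k)-\mathcal L_\omega(\theta_k,\lambda_k)\big).$$

### 3.2 Assumptions

**Assumption 3.1 (Weak $\psi$-Gradient Domination).** *There are $\psi\in[1,2]$, $\alpha>0$, and $\beta\ge0$ such that, for all $\theta\in\Theta$ and $\lambda\in\Lambda$,*
$$\operatorname{dist}\big(0,\nabla_\theta\mathcal L_0(\theta,\lambda)+N_\Theta(\theta)\big)^\psi\ge\alpha\Big(\mathcal L_0(\theta,\lambda)-\inf_{\theta'\in\Theta}\mathcal L_0(\theta',\lambda)\Big)-\beta.$$

In the interior of $\Theta$, this is the condition of Montenegro et al. (2025). On the boundary, the normal cone is needed because a projected method can stall where the gradient is large. The inequality is unchanged if $\mathcal L_0$ is replaced by $\mathcal L_\omega$.

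**Assumption 3.2 (Regularity).** *The functions $J_i$ are continuously differentiable near $\Theta$. There are $L_1,L_2>0$ such that the Jacobian of $g$ satisfies $\|\nabla g\|\le L_1$ on $\Theta$, and $\nabla_\theta\mathcal L_0(\cdot,\lambda)$ is $L_2$-Lipschitz on $\Theta$ for every $\lambda\in\Lambda$.*

Since $R$ is fixed, neither constant depends on $\omega$.

**Remark 3.1 (Tabular CMDPs).** Consider a finite CMDP with state set $\mathcal S$, discount $\gamma<1$, direct parameterization, and initial probabilities at least $\phi_{\min}>0$. Agarwal et al. (2021, Section 4.1) show that the value $J$ of any bounded cost satisfies
$$J(\theta)-\min J\le\frac{1}{(1-\gamma)\phi_{\min}}\max_{\theta'\in\Theta}\langle\nabla J(\theta),\theta-\theta'\rangle.$$
The diameter of $\Theta$ is at most $\sqrt{2|\mathcal S|}$. Hence Assumption 3.1 holds with $\psi=1$, $\beta=0$, and $\alpha=(1-\gamma)\phi_{\min}/\sqrt{2|\mathcal S|}$.

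### 3.3 An Energy Inequality for Alternating Updates

We consider learning rates such that
$$\sqrt{\zeta\eta}\,L_1\le h,\qquad\eta\omega\le h,\qquad\zeta L_2\le h\,\eta\omega,\tag{1}$$
where $h\in(0,\frac12]$ is a sufficiently small universal constant. The constants $C$ in Lemmas 3.1 and 3.2 do not depend on $h$.

Let $x_k=\theta_{k+1}-\theta_k$ and $y_k=\lambda_{k+1}-\lambda_k$. Define the primal, dual, and total *energies* by
$$E_k^\theta=\langle u_k,x_k\rangle,\qquad E_k^\lambda=\langle v_k,y_k\rangle,\qquad E_k=E_k^\theta+E_k^\lambda.$$
The two projections give
$$u_k-x_k/\zeta\in N_\Theta(\theta_{k+1}),\qquad v_k-y_k/\eta\in N_\Lambda(\lambda_{k+1}).\tag{2}$$
In particular, $E_k^\theta\ge\|x_k\|^2/\zeta$ and $E_k^\lambda\ge\|y_k\|^2/\eta$.

To first order, the primal step lowers $\mathcal L_\omega$ by $E_k^\theta$ and the dual step raises it by $E_k^\lambda$. We will show that the dual steps undo only a small fraction of the primal progress. The proof pairs the increments of the normal vectors in (2) with a moving average of the steps, using the following kernel.

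**Lemma 3.1 (Averaging Kernel).** *There are real sequences $\kappa,\varphi$ on $\mathbb Z$, decaying faster than any power, with the following properties. Write $a_j=\kappa_{j+1}-2\kappa_j+\kappa_{j-1}$ and $\tilde p=\varphi*p$.*

1. *$a_j\ge0$ for all $j\ne0$, $a_{\pm1}\ge\frac12$, and $a_2\ge\frac14$.*
2. *For finitely supported vector sequences $p,q$,*
$$\sum_k\big(\langle p_k,(\kappa*q)_k\rangle-\langle(\kappa*p)_k,q_{k-1}\rangle\big)=\sum_k\langle\tilde p_k,(\Delta\tilde q)_k\rangle.$$
*For $p=q$, the right-hand side equals $\frac12\|\Delta\tilde p\|^2$.*
3. *For finitely supported $p$, we have $\|\tilde p\|\le C\|\Delta\tilde p\|$ and $\sum_k\langle p_k,(\kappa*p)_k\rangle\ge\frac12\|p\|^2$.*

The proof is in Appendix A. Property 1 handles the projections, and property 2 handles the coupling between the two variables. The kernel $\kappa_0=\kappa_1=\frac12$ cancels the coupling exactly, but it has $a_1<0$. Our kernel has the correct signs and cancels the coupling at low frequencies. The high frequencies are damped by the discretization itself.

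**Lemma 3.2 (Energy Inequality).** *Under Assumption 3.2 and condition (1), for all $0\le k_0\le K$,*
$$E_K+\eta\omega\sum_{k=k_0}^KE_k^\lambda\le C\Big(E_{k_0}+\zeta L_2\sum_{k=k_0}^KE_k^\theta\Big).$$

*Proof.* The initial point is arbitrary, so we may take $k_0=0$.

**Part I: freezing the trajectory.** Set $(\theta_k,\lambda_k)=(\theta_0,\lambda_0)$ for $k<0$, and redefine $(\theta_k,\lambda_k)=(\theta_{K+1},\lambda_{K+1})$ for $k>K+1$. Define $x_k,y_k,u_k,v_k,E_k$ for all $k\in\mathbb Z$ by the formulas above. They are unchanged for $0\le k\le K$, and $x_k,y_k,E_k$ vanish for all other $k$.

Let $A_k=\nabla g(\theta_k)$ and $\delta_k=g(\theta_{k+1})-g(\theta_k)$. For all $k\in\mathbb Z$,
$$u_k-u_{k-1}=-A_k^\top y_{k-1}+r_k,\qquad v_k-v_{k-1}=\delta_k-\omega y_{k-1},\tag{3}$$
where $\|r_k\|\le L_2\|x_{k-1}\|$. Alternation enters here: simultaneous updates would give $\delta_{k-1}$ instead of $\delta_k$.

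Introduce the rescaled vectors
$$z_k=\Big(\frac{\theta_k}{\sqrt\zeta},\frac{\lambda_k}{\sqrt\eta}\Big),\qquad w_k=z_{k+1}-z_k,\qquad F_k=(\sqrt\zeta u_k,\sqrt\eta v_k),\qquad\nu_k=F_k-w_k.$$
Then $E_k=\langle F_k,w_k\rangle\ge\|w_k\|^2$, and (2) implies
$$\langle\nu_k,z_{k+1}-z_i\rangle\ge0\qquad\text{for }0\le k\le K,\ i\in\mathbb Z.\tag{4}$$
Let $\bar E=\max_{0\le k\le K}E_k$. By (1) and (3), $\|F_k-F_{k-1}\|\le4h\sqrt{\bar E}$. Therefore
$$|\langle F_k,w_i\rangle-E_i|\le4h|k-i|\bar E\qquad\text{for all }k,i\in\mathbb Z.\tag{5}$$
For $1\le k\le K$, inequality (4) gives $\langle F_{k-1},w_k\rangle\le\langle w_{k-1},w_k\rangle\le\frac12(E_{k-1}+E_k)$. With (5), this yields $E_k\le E_{k-1}+8h\bar E$, so
$$E_i\le E_0+8hi\bar E\qquad\text{for all }i\ge0.\tag{6}$$

We will bound the following sum from both sides:
$$S=\sum_{k\in\mathbb Z}\sum_{j\ne0}a_j\langle\nu_k,z_{k+1}-z_{k+1-j}\rangle.$$
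It converges absolutely, because $\nu$ is bounded, $w$ is finitely supported, and $a$ decays rapidly.

**Part II: bounding $S$ from below.** We split the sum according to $k$.

- For $0\le k\le K$, every term is nonnegative by (4). We keep those with $j=1$, which total at least $\frac12\sum_{k=0}^K\langle\nu_k,w_k\rangle$.
- For $k>K$, we have $\nu_k=F_k$, and only $j>0$ contributes. For each $j$, expanding the differences of $z$ gives at most $j^2$ terms $a_j\langle F_k,w_i\rangle$, with $k-j<i\le K<k$. By (5), each is at least $a_j(E_i-4hj\bar E)$. The choice $(j,k,i)=(2,K+1,K)$ is among them.
- For $k<0$, again $\nu_k=F_k$, and only $j<0$ contributes. For each $j$, there are at most $j^2$ terms $-a_j\langle F_k,w_i\rangle$, with $k<0\le i\le k+|j|$. By (5) and (6), each is at least $-a_j(E_0+12h|j|\bar E)$.

Since $E_i\ge0$ and $\sum_j|a_j||j|^3<\infty$, we obtain
$$S\ge\tfrac12\sum_{k=0}^K\langle\nu_k,w_k\rangle+\tfrac14E_K-CE_0-Ch\bar E.\tag{7}$$

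**Part III: bounding $S$ from above.** The $a_j$ are the second differences of $\kappa$ and sum to zero. Hence
$$\sum_{j\ne0}a_j(z_{k+1}-z_{k+1-j})=-(a*z)_{k+1}=(\kappa*w)_k-(\kappa*w)_{k+1}.$$
Summation by parts gives $S=\sum_k\langle\nu_k-\nu_{k-1},(\kappa*w)_k\rangle$. By (3), this equals $S_1+S_2+S_3+S_4$, where
$$\begin{aligned}
S_1&=-\sum_k\langle w_k-w_{k-1},(\kappa*w)_k\rangle,\qquad S_2=-\omega\sum_k\langle y_{k-1},(\kappa*y)_k\rangle,\\
S_3&=\sum_k\langle r_k,(\kappa*x)_k\rangle,\qquad S_4=\sum_k\big(\langle\delta_k,(\kappa*y)_k\rangle-\langle A_k(\kappa*x)_k,y_{k-1}\rangle\big).
\end{aligned}$$
Properties 2 and 3 of Lemma 3.1, together with $\eta\omega\le h$, give
$$S_1=-\tfrac12\|\Delta\tilde w\|^2,\qquad S_2\le-\tfrac\omega2\|y\|^2+\tfrac\omega2\|\Delta\tilde y\|^2\le-\tfrac\omega2\|y\|^2+\tfrac h2\|\Delta\tilde w\|^2.$$
Since $\kappa$ is summable, $S_3\le CL_2\|x\|^2$.

It remains to bound $S_4$. For every $l$, the function $\langle y_l,g(\cdot)\rangle=\mathcal L_0(\cdot,\lambda_{l+1})-\mathcal L_0(\cdot,\lambda_l)$ has a $2L_2$-Lipschitz gradient. Thus
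$$|\langle y_l,\delta_i-A_kx_i\rangle|\le2L_2\|x_i\|\sum_{t=\min(i,k)}^{\max(i,k)}\|x_t\|.$$
By the Cauchy–Schwarz inequality, for every offset $j$,
$$\sum_k\sup_l|\langle y_l,\delta_{k-j}-A_kx_{k-j}\rangle|\le2L_2(|j|+1)\|x\|^2.\tag{8}$$
We use (8) to replace $A_k(\kappa*x)_k$ by $(\kappa*\delta)_k$ and apply property 2. We then use (8) again to replace $\tilde\delta_k$ by $A_k\tilde x_k$. This second replacement is valid because $(\Delta\tilde y)_k$ is a combination of the $y_l$ with total absolute weight at most $2\sum_j|\varphi_j|$. We obtain
$$S_4\le\sum_k\langle\tilde\delta_k,(\Delta\tilde y)_k\rangle+CL_2\|x\|^2\le\sum_k\langle A_k\tilde x_k,(\Delta\tilde y)_k\rangle+CL_2\|x\|^2.$$
By (1) and property 3, the last sum is at most
$$L_1\|\tilde x\|\|\Delta\tilde y\|\le h\|\tilde w\|\|\Delta\tilde w\|\le Ch\|\Delta\tilde w\|^2.$$
For small $h$, the term $S_1$ absorbs all the other multiples of $\|\Delta\tilde w\|^2$. Hence
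$$S\le-\tfrac\omega2\|y\|^2+CL_2\|x\|^2.\tag{9}$$

**Part IV: combining the bounds.** By (2), for $0\le k\le K$ we have $E_k^\lambda\le\|y_k\|^2/\eta+\langle\nu_k,w_k\rangle$ and $\|x_k\|^2\le\zeta E_k^\theta$. Since $\eta\omega\le1$, inequalities (7) and (9) imply
$$E_K+\eta\omega\sum_{k=0}^KE_k^\lambda\le CB+Ch\bar E,\qquad B=E_0+\zeta L_2\sum_{k=0}^KE_k^\theta.\tag{10}$$
Apply (10) with $K$ replaced by an index attaining $\bar E$. This gives $\bar E\le CB+Ch\bar E$, so $\bar E\le2CB$ for small $h$. Substituting into (10) proves the lemma. ∎

### 3.4 Convergence Analysis

**Theorem 3.3 (Convergence of $\mathcal P_K$).** *Suppose that Assumptions 3.1 and 3.2 and condition (1) hold. For $\epsilon>0$, let*
$$M=\log\Big(2+\frac{(E_0/\zeta)^{\psi/2}}{\alpha\epsilon}+\frac{E_0}{\eta\omega\epsilon}\Big).$$
*Then $\mathcal P_K\le\epsilon+\beta/\alpha$ for every*
$$K\ge C\left(\frac{M}{\eta\omega}+\min\Big\{M,\frac1{2-\psi}\Big\}\frac{\epsilon^{1-2/\psi}}{\zeta\,\alpha^{2/\psi}}\right).$$

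*Proof.* Write $\ell_k=\mathcal L_\omega(\theta_k,\lambda_k)$ and $\rho=\eta\omega$. Fix $0\le j\le K$.

**Part I: descent of the Lagrangian.** Smoothness and $\zeta L_2\le\frac12$ give
$$|\mathcal L_\omega(\theta_{k+1},\lambda_k)-\ell_k+E_k^\theta|\le\tfrac{L_2}2\|x_k\|^2\le\tfrac14E_k^\theta.\tag{11}$$
By concavity in $\lambda$, it follows that $\ell_{k+1}\le\ell_k-\frac34E_k^\theta+E_k^\lambda$. For small $h$, Lemma 3.2 and the last condition in (1) give
$$\frac{2E_K}\rho+2\sum_{k=j}^KE_k^\lambda\le\frac{CE_j}\rho+\frac14\sum_{k=j}^KE_k^\theta.$$
Adding the one-step inequalities for $k=j,\dots,K$, we obtain
$$\ell_{K+1}+\frac{2E_K}\rho+\frac12\sum_{k=j}^KE_k\le\ell_j+\frac{CE_j}\rho.\tag{12}$$

**Part II: bounding the dual gap.** Let $\lambda\in\Lambda$ and $e=\lambda-\lambda_{K+1}$. By (2),
$$\begin{aligned}
\mathcal L_\omega(\theta_{K+1},\lambda)-\ell_{K+1}&=\langle v_K-\omega y_K,e\rangle-\tfrac\omega2\|e\|^2\\
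&\le(\eta^{-1}-\omega)\langle y_K,e\rangle-\tfrac\omega2\|e\|^2\le\frac{\|y_K\|^2}{2\omega\eta^2}\le\frac{E_K}{2\rho}.
\end{aligned}$$
Consequently, $\mathcal P_{K+1}\le\ell_{K+1}-H_\omega^*+E_K/\rho$.

**Part III: applying gradient domination.** By (2), the set $\nabla_\theta\mathcal L_\omega(\theta_{j+1},\lambda_j)+N_\Theta(\theta_{j+1})$ contains a vector of norm at most
$$(L_2+\zeta^{-1})\|x_j\|\le2\sqrt{E_j/\zeta}.$$
Moreover, $\inf_\theta\mathcal L_\omega(\theta,\lambda_j)\le H^*_\omega$. Assumption 3.1 and (11) therefore give
$$\ell_j-H_\omega^*\le\frac\beta\alpha+\frac{(4E_j/\zeta)^{\psi/2}}\alpha+2E_j.$$
Combining this with (12) and Part II, for all $0\le j\le K$,
$$\mathcal P_{K+1}-\frac\beta\alpha+\frac12\sum_{k=j}^KE_k\le\frac{(4E_j/\zeta)^{\psi/2}}\alpha+\frac{CE_j}\rho.\tag{13}$$

**Part IV: counting the iterations.** Suppose that $\mathcal P_{K+1}>\epsilon+\beta/\alpha$, and let $T_j=\epsilon+\frac12\sum_{k=j}^KE_k$. By (13),
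$$E_j\ge c\min\{\zeta(\alpha T_j)^{2/\psi},\ \rho T_j\}.$$
Fix $t>0$ and consider the indices $j$ with $T_j\in[t,2t)$. Their energies sum to at most $4t$, as one sees from the smallest such index. Their number is therefore at most
$$C\Big(\frac1\rho+\frac{t^{1-2/\psi}}{\zeta\alpha^{2/\psi}}\Big).$$
All $T_j$ lie in $[\epsilon,T_0]$. By (13) with $j=0$, this range is covered by at most $CM$ such intervals, with $t=\epsilon,2\epsilon,4\epsilon,\dots$. For $\psi<2$, we also have $\sum_{i\ge0}2^{i(1-2/\psi)}\le4/(2-\psi)$. Summing the counts shows that $K+1$ is below the threshold in the statement, for a suitable $C$. ∎

The first and third conditions in (1) imply $\zeta^2\le h^3\omega/(L_1^2L_2)$. When $\omega\le hL_1^2/L_2$, all three conditions hold at this largest value of $\zeta$, with
$$\zeta=\frac{h^{3/2}}{L_1}\sqrt{\frac\omega{L_2}},\qquad\eta=\frac{h^{1/2}}{L_1}\sqrt{\frac{L_2}\omega}.\tag{14}$$
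Since $E_0\le\zeta\|u_0\|^2+\eta\|v_0\|^2$, the factor $M$ is then logarithmic in $\omega^{-1}$ and $\epsilon^{-1}$.

**Corollary 3.4 (Iteration Complexity).** *Under Assumptions 3.1 and 3.2, let $0<\epsilon\le hR^2L_1^2/L_2$. Run C-PG with $\omega=\epsilon/R^2$ and the learning rates (14). Then $\operatorname{Err}_R(\theta_K)\le\epsilon+\beta/\alpha$ for every*
$$K\ge C\left(\min\Big\{M,\frac1{2-\psi}\Big\}\frac{RL_1\sqrt{L_2}}{\alpha^{2/\psi}}\,\epsilon^{\frac12-\frac2\psi}+\frac{RL_1M}{\sqrt{L_2\epsilon}}\right).$$
*For $\psi=1$, the leading term is $CRL_1\sqrt{L_2}\,\alpha^{-2}\epsilon^{-3/2}$.*

*Proof.* We have $H_\omega(\theta)\ge J_0(\theta)+R\|g(\theta)^+\|-\omega R^2/2$. At feasible points $H_\omega=J_0$, so $H^*_\omega\le J^*$. Thus $\operatorname{Err}_R(\theta_K)\le\mathcal P_K+\epsilon/2$. Apply Theorem 3.3 with accuracy $\epsilon/2$. ∎

Table 1 compares the rates. The curvature of $H_\omega$ can be of order $\omega^{-1}$, so the primal step in (14) exceeds the stability limit of gradient descent on $H_\omega$ by a factor of order $\omega^{-1/2}$. The analysis of Montenegro et al. (2025) applies the descent lemma to $H_\omega$ at each iteration. It therefore needs $\zeta=\mathcal O(\omega)$ even when $R$ is constant.

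| | $\psi=1$ | $\psi\in(1,2)$ | $\psi=2$ |
|---|---|---|---|
| C-PG (Montenegro et al., 2025, Table 1) | $\epsilon^{-2}$ | $\epsilon^{-2/\psi}$ | $\epsilon^{-1}\log\epsilon^{-1}$ |
| **C-PG (Corollary 3.4)** | $\epsilon^{-3/2}$ | $\epsilon^{1/2-2/\psi}$ | $\epsilon^{-1/2}\log\epsilon^{-1}$ |
| Lower bound, simultaneous updates (Theorem 4.1) | $\epsilon^{-2}$ | – | – |
| Lower bound, zero-respecting methods (Theorem 4.2) | $\epsilon^{-3/2}$ | – | – |

*Table 1: Iteration complexity with exact gradients.*

## 4. Lower Bounds

In this section, $\psi=1$ and $\beta=0$. We show that the improvement is lost without alternation (Section 4.1) and cannot be pushed further (Section 4.2). Each hard instance is a CMDP with one state, horizon one, action set $\Theta$, and the deterministic policy that plays $\theta$. Thus $J_i(\theta)=c_i(\theta)$.

### 4.1 Simultaneous Updates

The *simultaneous* version of C-PG uses $v_k=g(\theta_k)-\omega\lambda_k$ and is otherwise identical.

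**Theorem 4.1 (Simultaneous Updates Are Slower).** *Let $R=1$ and $0<\epsilon<1/8$, and fix any $\zeta,\eta>0$ and $\omega\ge0$. Suppose that the simultaneous version guarantees $\operatorname{Err}_1(\theta_k)\le\epsilon$ for all $k\ge K$, from every initial point, on every instance satisfying Assumptions 3.1 and 3.2 with $\alpha=L_1=L_2=1$. Then $K\ge1/(64\epsilon^2)$.*

*Proof.* We use two instances with $\Theta=[-\frac12,\frac12]$ and $U=1$. Their Lagrangians are affine in $\theta$ and $\Theta$ has diameter one, so Assumption 3.1 holds with $\alpha=1$.

First take $J_0(\theta)=(1-\theta)/2$ and $g(\theta)=\theta$, so that $\operatorname{Err}_1(\theta)=|\theta|/2$. The iteration has a fixed point with $\theta=\min\{\omega,1\}/2$. The guarantee forces $\omega\le4\epsilon$, and this fixed point is then the interior point $(\omega/2,1/2)$.

Suppose that $\zeta>16\epsilon$. For $k\ge K$, we have $|\theta_k|\le2\epsilon$, so the primal projection is inactive. Then
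$$|\lambda_k-\tfrac12|=|\theta_{k+1}-\theta_k|/\zeta<\tfrac14,$$
so the dual projection is inactive too. By continuity, orbits that start near the fixed point also avoid both projections during the first $K$ steps.

An open set therefore stays bounded under all iterates of an affine map whose determinant is
$$\det\begin{pmatrix}1&-\zeta\\\eta&1-\eta\omega\end{pmatrix}=1+\eta(\zeta-\omega)>1.$$
This is impossible, because the area of the set grows geometrically. Hence $\zeta\le16\epsilon$.

Next take $J_0(\theta)=2\epsilon(\theta+\frac12)$, $g\equiv0$, and $\theta_0=\frac12$. Then $\operatorname{Err}_1(\theta_K)\ge2\epsilon(1-2\epsilon\zeta K)$. This forces $K\ge1/(4\epsilon\zeta)\ge1/(64\epsilon^2)$. ∎

### 4.2 First-Order Primal-Dual Methods

**Definition 4.1 (Zero-Respecting Method).** *A first-order primal-dual method queries pairs $(\theta,\lambda)$, observes $J_0(\theta)$ and $\nabla\mathcal L_0=(\nabla_\theta\mathcal L_0(\theta,\lambda),g(\theta))$, and outputs a point of $\Theta$. It is zero-respecting if a coordinate of a query, or of the output, is nonzero only when the same coordinate of $\nabla\mathcal L_0$ was nonzero at an earlier query.*

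This is a standard class for oracle lower bounds (Carmon et al., 2020; Li et al., 2021). The domains used below are stable under setting a coordinate to zero, so projections onto them preserve zero coordinates. On these domains, the class contains C-PG started at the origin, with any learning rates. It also contains its momentum, optimistic, extragradient, and Adam variants, as well as augmented Lagrangian methods with such inner solvers.

**Theorem 4.2 (Optimality).** *Fix $\alpha,L_1,L_2,R>0$. For every sufficiently small $\epsilon$, there is an instance with the following properties. It satisfies Assumptions 3.1 and 3.2 with $\psi=1$ and $\beta=0$, even for all $\lambda\in\mathbb R^U_{\ge0}$. It is strictly feasible and has a saddle point with $\lambda^*=0$. Every zero-respecting method needs at least*
$$c\,\frac{RL_1\sqrt{L_2}}{\alpha^2\epsilon^{3/2}}$$
*queries to output a point with $\operatorname{Err}_R\le\epsilon$.*

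*Proof.* We build a normalized instance and then rescale it.

**Part I: construction.** Let $m\ge1$ be an integer and let $n$ be a positive multiple of $32$. The variable $\theta$ consists of $n$ blocks $(\theta_{i,0},\dots,\theta_{i,m})$, and
$$\Theta_0=\{\theta\ge0:\ \|\theta\|^2\le n,\ \ \theta_{i,m}\le1\text{ for all }i\}.$$
Put $\bar\theta_{i,j}=\theta_{i,j}/\sqrt m$ for $j\in\{0,m\}$, and $\bar\theta_{i,j}=\theta_{i,j}$ otherwise. The constraints are $A\theta\le0$, where
$$(A\theta)_{i,j}=\bar\theta_{i,j-1}-\bar\theta_{i,j},\qquad1\le i\le n,\quad1\le j\le m.$$
Note that $\|A\|\le2$. With the convention $\theta_{0,m}=1$, the objective $f$ is defined by
$$Q(\theta)=\|\theta\|^2+\sum_{i=1}^n\theta_{i-1,m}\theta_{i,0},\qquad\Gamma(\theta)=\Big(1-\frac{Q(\theta)}n\Big)^+,\qquad f(\theta)=\frac n2\Gamma(\theta)^2.$$
On $\Theta_0$, we have $0\le\Gamma\le1$, $\|\nabla^2Q\|\le3$, and $\|\nabla Q\|\le4\sqrt n$. Hence $\nabla f=-\Gamma\nabla Q$ is $20$-Lipschitz.

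Let $e_i$ be the vector supported on block $i$ with entries $(1,m^{-1/2},\dots,m^{-1/2},1)$. Then $Ae_i=0$ and $2\le\|e_i\|^2\le3$. The point $\theta^*=\sum_ie_i/\|e_i\|$ is feasible and satisfies $Q(\theta^*)\ge n$. So $f(\theta^*)=0=\min f$, and $(\theta^*,0)$ is a saddle point. Any small $\theta\ge0$ with $\bar\theta_{i,j}$ strictly increasing in $j$ is strictly feasible.

**Part II: gradient domination.** Fix $\lambda\ge0$ and $\theta\in\Theta_0$. Let $\mathcal L=f+\langle\lambda,A\,\cdot\rangle$ and $r=\operatorname{dist}(0,\nabla\mathcal L(\theta)+N_{\Theta_0}(\theta))$. Then
$$\langle\nabla\mathcal L(\theta),\theta-\theta'\rangle\le r\|\theta-\theta'\|\qquad\text{for all }\theta'\in\Theta_0.\tag{15}$$
All entries of $\nabla Q(\theta)$ are nonnegative.

We claim that $\Gamma(\theta)\le\sqrt3\,r$. If $\Gamma(\theta)>0$, then $\|\theta\|^2\le Q(\theta)<n$. The ball constraint is therefore inactive, and $\theta_{i,m}<1$ for some $i$. For the first such $i$, we have $\theta_{i-1,m}=1$, and $\theta+te_i\in\Theta_0$ for small $t>0$. Since $Ae_i=0$, inequality (15) gives
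$$\sqrt3\,r\ge-\langle\nabla\mathcal L(\theta),e_i\rangle=\Gamma(\theta)\langle\nabla Q(\theta),e_i\rangle\ge\Gamma(\theta),$$
which proves the claim.

Now let $\theta'\in\Theta_0$. We have $f(\theta')\ge0$, $\langle\nabla Q(\theta),\theta'\rangle\ge0$, and $\langle\nabla Q(\theta),\theta\rangle\le2Q(\theta)$. Also, $\Gamma Q\le n\Gamma$. Therefore
$$\begin{aligned}
\mathcal L(\theta)-\mathcal L(\theta')&=f(\theta)-f(\theta')+\langle\nabla\mathcal L(\theta)+\Gamma(\theta)\nabla Q(\theta),\theta-\theta'\rangle\\
&\le\tfrac n2\Gamma(\theta)+2\sqrt n\,r+2n\Gamma(\theta)\le7nr.
\end{aligned}\tag{16}$$

**Part III: progress of the method.** Order the primal and dual coordinates block by block, listing block $i$ as
$$\theta_{i,0},\ \lambda_{i,1},\ \theta_{i,1},\ \dots,\ \lambda_{i,m},\ \theta_{i,m}.$$
For every coordinate except the first, the partial derivative of the Lagrangian vanishes whenever that coordinate and its neighbors in the list vanish. By induction, after $N$ queries a zero-respecting method can use only the first $N$ coordinates. If $N\le nm/16$, its output $\theta$ is supported on the first $n/32$ blocks.

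Let $\sigma_i$ be the norm of block $i$ of $(A\theta)^+$. Telescoping along the block gives
$$\bar\theta_{i,j}\le\bar\theta_{i,m}+\sqrt m\,\sigma_i\le(1+m\sigma_i)/\sqrt m.$$
A nonzero block thus contributes at most $4(1+m\sigma_i)^2\le8+8m^2\sigma_i^2$ to $Q(\theta)$, and a zero block contributes nothing. Hence $Q(\theta)\le n/4+8m^2\|(A\theta)^+\|^2$. According to whether $Q(\theta)\le n/2$ or not,
$$f(\theta)\ge\frac n8\qquad\text{or}\qquad\|(A\theta)^+\|\ge\frac1m\sqrt{\frac n{32}}.\tag{17}$$

**Part IV: rescaling.** Set $s=\sqrt{320\epsilon/(nL_2)}$ and
$$\Theta=s\Theta_0,\qquad J_0(\theta)=\frac{16\epsilon}nf(\theta/s),\qquad g(\theta)=\frac{L_1}2A\theta.$$
Assumption 3.2 holds. By (16), Assumption 3.1 holds if $7ns\le1/\alpha$, that is, if $n\le L_2/(15680\,\alpha^2\epsilon)$. Let $n$ be the largest such multiple of $32$, and let $m=\lfloor RL_1/\sqrt{L_2\epsilon}\rfloor$.

For small $\epsilon$, both integers are positive. Moreover, $0\le J_0\le8\epsilon\le1$ and $\|g\|\le L_1\sqrt{320\epsilon/L_2}\le\frac12$. With thresholds $b_i=\frac12$, all costs therefore lie in $[0,1]$.

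By (17), an output produced with at most $nm/16$ queries satisfies
$$J_0(\theta)\ge2\epsilon\qquad\text{or}\qquad R\|g(\theta)^+\|\ge\frac{RL_1}{2m}\sqrt{\frac{10\epsilon}{L_2}}>\epsilon.$$
Since $J_0\ge0=J^*$, in both cases $\operatorname{Err}_R(\theta)>\epsilon$. Finally, $nm/16\ge cRL_1\sqrt{L_2}\,\alpha^{-2}\epsilon^{-3/2}$. ∎

An iteration of C-PG makes two queries. Theorem 4.2 therefore matches the leading term of Corollary 3.4 in $\epsilon$, $\alpha$, $L_1$, $L_2$, and $R$. The dimension and the number of constraints of the hard instance grow as $\epsilon$ decreases. The theorem thus concerns guarantees that, like ours, have no explicit dependence on either quantity.

## 5. Related Work

**Last-Iterate Guarantees in CMDPs.** The closest results are those of Montenegro et al. (2024, 2025), from whom we take the updates, the potential, and the form of the assumptions. Their analysis builds on Yang et al. (2020), and their rates are the best published ones we know under gradient domination of the Lagrangian alone.

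In other settings, Ding et al. (2023) obtain $\tilde{\mathcal O}(\epsilon^{-6})$ iterations for a regularized primal-dual method, and an instance-dependent linear rate for an optimistic one. Lu et al. (2026a) obtain $\mathcal O(\epsilon^{-6})$ gradient evaluations with an augmented Lagrangian. Lu et al. (2026b) approach the exponent $2$ with entropy-regularized natural gradients.

Faster rates are possible with more structure. Ying et al. (2022) and Gladin et al. (2023) use natural-gradient inner loops in tabular CMDPs. Fatkhullin et al. (2025) obtain $\tilde{\mathcal O}(\epsilon^{-1})$ under hidden convexity by solving linearly constrained quadratic subproblems. These results use assumptions or oracles that differ from those of Theorem 4.2.

**Alternating Descent-Ascent.** Bailey et al. (2020) show that alternation conserves a modified energy in unconstrained bilinear games. Nan et al. (2026) prove an $\mathcal O(1/K)$ ergodic rate for the projected method in matrix games. Zhang et al. (2022) and Lee et al. (2024) separate alternating from simultaneous updates for strongly convex-concave problems.

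For nonconvex-strongly concave problems, the classical bound for descent-ascent is quadratic in the condition number (Lin et al., 2020a), while nested accelerated methods achieve its square root (Lin et al., 2020b). Li et al. (2022) identify, for local convergence, a learning-rate ratio analogous to the last condition in (1). Ha (2026) shows that stochastic descent-ascent is suboptimal on general nonconvex-PŁ games. Our result relies on the special form of $\mathcal L_\omega$, which is affine in $\lambda$ apart from the ridge.

**Proof Techniques.** Combining a saddle function with squared velocities goes back to Brayton and Moser (1964), and Feijer and Paganini (2010) use velocity-based Lyapunov functions for primal-dual flows. Summing monotonicity inequalities with nonnegative weights over past and future times is the multiplier method of Zames and Falb (1968), applied to optimization algorithms by Lessard et al. (2016). The new ingredient here is the kernel of Lemma 3.1, which matches the half-step delay of alternation on a whole band of frequencies.

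Our lower bound follows the zero-chain method of Carmon et al. (2020). Inserting long chains between nonconvex links is an idea used by Li et al. (2021) and Zhang et al. (2021) for stationarity in min-max problems. Our instance must in addition be gradient dominated for *every* multiplier.

## 6. Conclusion

Alternation reduces the iteration complexity of C-PG from order $\epsilon^{-2}$ to order $\epsilon^{-3/2}$ under standard gradient domination. No zero-respecting first-order primal-dual method has a better worst-case rate. Reaching it requires only different learning rates and a dual radius independent of the regularization.

Our results concern exact gradients and are not accompanied by experiments. We do not know whether alternation also helps with estimated gradients. We claim optimality only for $\psi=1$, and extending Theorem 4.2 to arbitrary randomized algorithms remains open.

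## Appendix A. Omitted Proofs

**Proof of Lemma 3.1.** Write $\hat p(t)=\sum_jp_je^{-\mathrm ijt}$ and $(Dp)_j=p_{j+1}-2p_j+p_{j-1}$.

*Construction.* Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $[-2,2]$. For $t_0\in(0,1)$, define $\varphi$ by $\hat\varphi(t)=\chi(t/t_0)$ on $[-\pi,\pi]$. This sequence is real, even, and rapidly decaying.

Let $\iota$ be the unit impulse at $0$, and set $\xi=D(\iota-\varphi*\varphi)$. Its transform
$$\hat\xi(t)=-(2-2\cos t)\big(1-\chi(t/t_0)^2\big)$$
is supported in $[-2t_0,2t_0]$, with $\|\hat\xi\|_\infty=\mathcal O(t_0^2)$ and $\|\hat\xi'\|_\infty=\mathcal O(t_0)$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\sum_j|\xi_j|\le\|\hat\xi\|_\infty+2\|\hat\xi'\|_\infty.$$
Fix $t_0$ small enough that this is at most $\frac14$.

For $j\ge2$, put $d_j=|\xi_j|+|\xi_{1-j}|+\frac14\mathbb 1\{j=2\}$. Define
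$$\tau_i=\tau_{1-i}=\sum_{j>i}(j-i)d_j\quad(i\ge1),\qquad\kappa=\varphi*\varphi+\tau.$$
Both sequences decay rapidly.

*Property 1.* Direct computation gives $(D\tau)_j=(D\tau)_{1-j}=d_j$ for $j\ge2$, and $(D\tau)_1=-\sum_{j\ge2}d_j$. For $j\neq0$,
$$a_j=\mathbb 1\{|j|=1\}-\xi_j+(D\tau)_j.$$
Hence $a_j\ge0$ for $j\notin\{0,1\}$, $a_2\ge\frac14$, and $a_{-1}\ge1$. Moreover, $a_1\ge1-\sum_j|\xi_j|-\frac14\ge\frac12$.

*Property 2.* The left-hand side is linear in $\kappa$. The contribution of $\tau$ is
$$\sum_{k,j}(\tau_j-\tau_{1-j})\langle p_k,q_{k-j}\rangle=0.$$
Since $\varphi$ is even, the contribution of $\varphi*\varphi$ is $\sum_k\langle\tilde p_k,\tilde q_k-\tilde q_{k-1}\rangle$. When $p=q$, expanding the square shows that this equals $\frac12\|\Delta\tilde p\|^2$.

*Property 3.* On the support of $\hat\varphi$, we have $|1-e^{-\mathrm it}|\ge2\sin(t_0/2)$. Parseval's identity then gives $\|\tilde p\|\le C\|\Delta\tilde p\|$. Next, $\hat a(t)=-(2-2\cos t)\hat\kappa(t)$ and $\sum_ja_j=0$. By property 1,
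$$(2-2\cos t)\operatorname{Re}\hat\kappa(t)=\sum_{j\ne0}a_j(1-\cos jt)\ge1-\cos t.$$
Thus $\operatorname{Re}\hat\kappa\ge\frac12$, and Parseval's identity gives the second inequality. ∎
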